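# The Price of Invitations in Networked Housing Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many swaps an organizer can guarantee when agents enter a housing market by invitation and may withhold invitations. The benchmark is the largest number of agents who can trade in disjoint cycles of length at most $k$. Without invitations, Top Trading Cycle (TTC) always attains a $1/k$ fraction of it. With invitations, we consider lotteries over strategy-proof, individually rational mechanisms. Let $g$ be positive and nonincreasing. We prove that such a lottery can guarantee a fraction proportional to $g(d)$ on all networks of every depth $d$ if and only if $k\le 3$ and $\sum_d d^{k-2}g(d)<\infty$. The positive part comes from a new mechanism that works on all directed networks. The loss persists in large markets. For every such lottery there is a tree with at most $n$ agents in which four-way cycles give $0.99n$ agents their first choices, yet with probability $1-O(n^{-1/2})$ nobody trades. Trade also collapses on some trees when agents have independent random lists of mean length slightly above one.

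## 1 Introduction

A barter market needs enough participants for trading cycles to form. One way to obtain them is to let participants invite their friends. An invitee, however, may compete with his inviter. As a result, no mechanism is Pareto efficient, individually rational and strategy-proof once agents can withhold invitations [Kawasaki et al., 2021].

The literature has responded with variants of TTC that restrict where agents may point. Zhang and Tang [2023] propose one such variant and evaluate it by the number of swaps, which is the objective of an organizer who charges per swap. Their comparisons are with other mechanisms. This leaves a basic question open: how much of the possible trade can *any* strategy-proof mechanism secure?

We answer the worst-case form of this question up to a constant factor. Let $\mathrm{OPT}_k$ be the largest number of agents who can trade in disjoint cycles of length at most $k$. The length limit applies only to the benchmark. Let $d$ be the largest distance from the organizer to an agent.

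- **Two-way and three-way exchange.** If a depth bound $d$ is known, the best guaranteed fraction is $\Theta(1/d)$ of $\mathrm{OPT}_2$ and $\Theta(1/d^2)$ of $\mathrm{OPT}_3$. If it is unknown, a single summability condition describes the attainable guarantees. Randomization is necessary from depth two onward.
- **Longer cycles.** No lottery over strategy-proof, individually rational mechanisms guarantees a positive fraction of $\mathrm{OPT}_4$, even on trees of depth three.
- **Large markets.** For depths up to a small constant times $\sqrt n$, the loss of a factor $d^{k-1}$ occurs even when almost all $n$ agents could receive their first choices. With independent random lists of mean length about $\lambda\in(1,4/3]$, every such lottery has a tree on which it makes $O(\sqrt n\log n)$ swaps while TTC makes $\Omega(n)$.

The impossibility results assume neither anonymity nor any resemblance to TTC.

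Section 2 discusses earlier work, and Section 3 gives the model. Section 4 states the worst-case impossibility results. Section 5 presents the mechanism that matches them. Section 6 treats large markets, and Section 7 concludes.

## 2 Literature Review

Shapley and Scarf [1974] introduced the housing market and TTC. The TTC outcome is the unique strong core allocation [Roth and Postlewaite, 1977]. The mechanism is strategy-proof [Roth, 1982], and it is the only strategy-proof one that is also efficient and individually rational [Ma, 1994]. Biró et al. [2021] show that under TTC an agent never loses when his house becomes more attractive to others. Our incentive proof uses the same monotonicity.

Invitation incentives were introduced for auctions by Li et al. [2017] and brought to exchange by Zheng et al. [2020] and Kawasaki et al. [2021]. Further mechanisms are due to You et al. [2022], Yang et al. [2022] and Zhang and Tang [2023]. Song et al. [2025] study optimality and stability restricted to fully connected groups. The impossibility theorems in these papers rule out exact forms of efficiency or stability, and they do not bound the fraction of trade that must be lost. Our Lemma 4 extends their three-agent example, in which an invitee displaces his inviter. To our knowledge, no worst-case approximation guarantee for the number of swaps was known in this model.

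Our question belongs to approximate mechanism design without money [Procaccia and Tennenholtz, 2009]. Krysta et al. [2014] approximate the size of a matching when there are no endowments or invitations. Random partitions are an established way to obtain truthfulness [Ashlagi et al., 2010; Alon et al., 2011], and Babichenko et al. [2020] study selection in forests whose edges can be hidden. For large markets we borrow size-biased trees [Lyons et al., 1995] and the depth-first search argument of Krivelevich and Sudakov [2013].

## 3 Model and Preliminaries

A *market* $\theta$ consists of an organizer $o$ and finitely many agents, whose names come from a countably infinite ordered set. Agent $i$ owns a house $h_i$, has a strict preference $\succ_i$ over houses, and can invite a set $r_i$ of agents. The organizer invites a set $r_o$, and every agent is reachable from $o$. The *depth* of an agent is his distance from $o$. The depth of the market is the largest such distance.

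Agent $i$ reports a preference and a set $r_i'\subseteq r_i$. The *participants* are the agents reachable through reported invitations. A mechanism sees only their names, their invitations and their rankings of the participants' houses, and it reallocates those houses. Thus every report profile is itself a market.

An agent *lists* the houses that he ranks above his own. When we specify only a list, the unlisted houses are ranked below the agent's own house in order of names. A *suitor* of $j$ is an agent who lists $h_j$.

An *exchange cycle* is a cyclic sequence of at least two distinct agents, each of whom lists the house of the next. An agent *trades* if he receives a house other than his own. The *number of swaps* is the number of agents who trade.

### 3.1 Properties

**Definition 1 (IR and SP).** A deterministic mechanism is *individually rational* (IR) if every agent receives his own house or one that he lists. It is *strategy-proof* (SP) if no agent ever gains by misreporting his preference, withholding invitations, or both. A randomized mechanism is IR and SP if it is a lottery over deterministic mechanisms with both properties.

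Most of our impossibility results need only a weaker incentive property.

**Definition 2 (SD-SP).** A randomized mechanism is *strategy-proof in stochastic dominance* (SD-SP) if, in every market and for every agent $i$ and house $h$, reporting truthfully maximizes the probability that $i$ receives a house at least as good as $h$. Such a mechanism is IR if all its realized allocations are.

**Definition 3 (Guarantee).** Let $\mathrm{OPT}_k(\theta)$ be the largest number of agents covered by disjoint exchange cycles of length at most $k$. Let $g:\{1,2,\dots\}\to[0,1]$ be nonincreasing. A mechanism has *$k$-guarantee $g$* if, for every $d$ and every market $\theta$ of depth $d$, its expected number of swaps is at least $g(d)\,\mathrm{OPT}_k(\theta)$.

## 4 Existing Mechanisms and Impossibility Results

### 4.1 Top Trading Cycle and Its Restrictions

**Definition 4 (Restricted TTC).** Each agent has a set of permitted houses, which includes his own. Repeat the following until nobody remains.

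1. Each remaining agent points to the owner of his favorite remaining permitted house.
2. Choose a cycle, possibly a loop. Give its members the houses they point to, and remove them.

This is ordinary TTC with each agent's forbidden houses moved below his own. Its outcome therefore does not depend on the order in which cycles are removed. For example, the modified TTC of Kawasaki et al. [2021] permits the houses of an agent's parent and descendants. We need two standard facts.

**Lemma 1.** *Fix the permitted sets.*

1. *Remove cycles that avoid agent $i$ for as long as possible, and let $R$ be the set of remaining agents. Then $R$ does not depend on the preference of $i$, and $i$ receives his favorite permitted house in $R$.*
2. *If every member of an exchange cycle is permitted the house of the next, then some member trades.*

*Proof.* The removals in part 1 never use the pointer of $i$. Afterwards the pointers lead from every agent of $R$ to $i$, so any choice by $i$ closes a cycle. For part 2, consider a member who is removed first. The house of his successor is still available, so he does not point to himself. ∎

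By part 2, unrestricted TTC always makes at least $\mathrm{OPT}_k/k$ swaps. Any larger loss is therefore caused by invitation incentives.

### 4.2 Impossibility Results

The proofs of the following results are in the Appendix. They use only trees.

**Theorem 1.** *Let $k\ge2$. If an IR and SD-SP mechanism has $k$-guarantee $g$, then*

$$\sum_{d\ge1}\big(d^{k-1}-(d-1)^{k-1}\big)\,g(d)\le 1.\tag{1}$$

*In particular, $g(d)\le d^{1-k}$. If the mechanism is deterministic, then $g(2)=0$.*

Thus no deterministic IR and SP mechanism has a positive guarantee beyond the agents whom the organizer invites himself. For $k\ge 4$, lotteries over such mechanisms fail as well.

**Theorem 2.** *For every IR and SP randomized mechanism and every $\varepsilon>0$, there is a tree of depth three with four agents in which a four-way cycle gives everyone his first choice, but trade occurs with probability less than $\varepsilon$. Hence every $k$-guarantee with $k\ge4$ has $g(3)=0$.*

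## 5 Top Trading Cycle with Random Pools

For $k\le3$, inequality (1) is the only obstacle up to a constant factor. Our mechanism colors the agents at random and lets each color trade separately. An agent of another color has no stake in a pool, so he loses nothing by passing invitations to its members. Within a pool, we arrange that a new invitee can trade with the old members only in a cycle that contains the agent who brought him in.

**Definition 5 (TTC with Random Pools).** For an integer $m\ge1$, the mechanism $\mathrm{TTCR}(m)$ proceeds as follows.

1. Independently for each name, draw a uniform color in $\{1,\dots,m\}$ and a fair coin marked *down* or *up*.
2. For distinct participants $i,j$ of the same color, write $i\Rightarrow j$ if some invitation path from $i$ to $j$ has no interior agent of that color. Call $j$ an *entry* if some path from $o$ to $j$ has no interior agent of his color.
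3. Let $D$ consist of the entries and the down agents. Let $U$ consist of the entries and the up agents.
4. Permit $i$ his own house. Permit him the house of another agent $j$ of his color if
   - (a) $i\in D$ and $j\in U$; or
   - (b) $i,j\in D$ and $i\Rightarrow j$; or
   - (c) $i,j\in U$ and $j\Rightarrow i$.
5. Run restricted TTC.

**Example 1.** Let $r_o=\{1\}$, $r_1=\{2,3\}$, $r_2=\{4\}$ and $r_3=\{5\}$. The first choices of agents $1,4,5$ are $h_4,h_5,h_1$, respectively. Suppose these three agents are red and the other two are blue. Then agent 1 is an entry, $1\Rightarrow4$ and $1\Rightarrow5$. If 4 is down and 5 is up, the arcs of the cycle $(1,4,5)$ are permitted by (b), (a) and (c), and the cycle trades.

Here agent 4 receives the house of someone who is not his ancestor, descendant or sibling. Theorem 2 of Zhang and Tang [2023] asserts that allowing this violates SP. The next lemma shows that the assertion does not hold for general mechanisms.

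### 5.1 Properties of TTCR

**Lemma 2.** *For every outcome of the random draws, $\mathrm{TTCR}(m)$ is IR and SP on all directed networks.*

*Proof.* IR holds because an agent's own house is always permitted.

Fix an agent $i$ and the other agents' reports. Compare the *full* market, in which $i$ invites $r_i$, with a *reduced* market, in which he invites $r_i'\subseteq r_i$. Let $A$ and $A'$ be the participants of his color in the two markets, so that $i\in A'\subseteq A$. The other pools do not affect his house.

An invitation sent by $i$ can lie on a path witnessing $j\Rightarrow l$ in this pool only if $j=i$. It cannot lie on a path witnessing an entry of this pool. This has three consequences.

- The entries of the pool are the same in both markets.
- Within the pool, every permission of the reduced market holds in the full market. Permissions between agents of $A'\setminus\{i\}$ are the same in both.
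- If $j\Rightarrow l$ in the full market, $l\in A\setminus A'$ and $j\ne i$, then $j\in A\setminus A'$.

We claim that in the full market, a cycle of permitted arcs in $A\setminus\{i\}$ lies entirely in $A'$ or entirely in $A\setminus A'$. Suppose that it is not a loop and contains some $l\in A\setminus A'$. Then $l$ is not an entry.

**Case 1: $l$ is down.** Since $l\notin U$, his predecessor $j$ on the cycle uses rule (b). Hence $j\in D$ and $j\Rightarrow l$. So $j$ is also a down agent of $A\setminus A'$, and we continue backward around the cycle.

**Case 2: $l$ is up.** Since $l\notin D$, he points to his successor $j$ by rule (c). Hence $j\in U$ and $j\Rightarrow l$. So $j$ is also an up agent of $A\setminus A'$, and we continue forward. This proves the claim.

Now remove cycles avoiding $i$ in the full market, as in Lemma 1, leaving a set $R$. The removed cycles that lie in $A'$ can be removed in the same order in the reduced market. Indeed, at each such step every member chooses from a subset of his options in the full market, and this subset contains his choice there. By the claim, these steps remove all of $A'\setminus R$.

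The set $R'$ that Lemma 1 gives for the reduced market is therefore contained in $R$. Any house that $i$ can obtain there, with any reported preference, is a permitted house of $R$ in the full market. By reporting truthfully he receives the best such house. ∎

**Lemma 3.** *Let $C$ be an exchange cycle of two or three agents, each of depth at most $m$. Under $\mathrm{TTCR}(m)$, all arcs of $C$ are permitted with probability at least $m^{1-|C|}/(4e^3)$.*

*Proof.* Fix a shortest path from $o$ to each member. These paths contain at most $3(m-1)$ agents outside $C$. Consider the event that the members share a color and none of these other agents has it. Its probability is at least

$$m^{1-|C|}(1-1/m)^{3(m-1)}\ge e^{-3}m^{1-|C|},$$

where $0^0=1$.

On this event, a member of least depth is an entry. Each member $u$ who is not an entry has a *sponsor*, the last member before him on his path. The sponsor $x$ has smaller depth and satisfies $x\Rightarrow u$.

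At most two coins matter, so it suffices to find one outcome of them that permits $C$. If all members are entries, rule (a) permits every arc.

Suppose that $u$ is the only non-entry. His sponsor is adjacent to him on $C$, because $|C|\le3$. If the sponsor precedes $u$, let $u$ be down and use (b) for the arc between them. Otherwise let $u$ be up and use (c). Rule (a) permits the other arcs.

Finally, let $C=(x,u,v)$, where $x$ is the only entry. Agents $u$ and $v$ cannot sponsor each other, so there are three cases.

| Sponsors of $u,v$ | Coins of $u,v$ | $x\to u$ | $u\to v$ | $v\to x$ |
|---|---|---|---|---|
| $x,\ x$ | down, up | (b) | (a) | (c) |
| $x,\ u$ | down, down | (b) | (b) | (a) |
| $v,\ x$ | up, up | (a) | (c) | (c) |

In each case all three arcs are permitted. ∎

**Theorem 3.** *Let $k\in\{2,3\}$, and let $g\ge 0$ be nonincreasing and satisfy (1). Some IR and SP randomized mechanism has $k$-guarantee $g/250$ on all directed networks.*

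*Proof.* An optimal packing contains at least $\mathrm{OPT}_k/3$ disjoint cycles. Suppose that the depth is at most $m$. By Lemmas 1 and 3, the expected number of swaps under $\mathrm{TTCR}(m)$ is at least

$$\frac{m^{1-k}\,\mathrm{OPT}_k}{12e^3}\ge\frac{m^{1-k}\,\mathrm{OPT}_k}{250}.$$

Before seeing any report, choose $m$ with probability $w_m=m^{k-1}(g(m)-g(m+1))$. Inequality (1) forces $g(m)\to0$. Exchanging the order of summation then shows that $\sum_m w_m$ equals the left side of (1). With the remaining probability, make no trade.

This mechanism is IR and SP by Lemma 2. At depth $d$ it attains at least the fraction $\sum_{m\ge d}w_m m^{1-k}/250=g(d)/250$. ∎

Theorems 1, 2 and 3 together give our main result.

**Corollary 1.** *Let $k\ge2$, and let $g$ be positive and nonincreasing. Some IR and SP randomized mechanism has $k$-guarantee $cg$ for a constant $c>0$ if and only if*

$$k\le3\qquad\text{and}\qquad\sum_{d\ge1}d^{k-2}g(d)<\infty .$$

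*If $k\le 3$ and only markets of depth at most $d$ matter, the best guaranteed fraction lies between $d^{1-k}/250$ and $d^{1-k}$.*

For example, a single mechanism can guarantee a fraction of order $1/(d\log^2(d+1))$ of $\mathrm{OPT}_2$ at all depths. No mechanism can guarantee order $1/(d\log(d+1))$.

## 6 Evaluation in Large Markets

The markets behind Theorems 1 and 2 contain only one exchange cycle. One might hope that the loss disappears when there is much to trade. It does not. The proofs for this section are in the Appendix.

**Theorem 4.** *For every $k\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For every IR and SD-SP mechanism, every $d\ge1$ and every $n\ge Cd^2$, there is a tree market with at most $n$ agents and depth at most $d$ in which*

- *disjoint cycles of length $k$ give at least $(1-\varepsilon)n$ agents their first choices, and*
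- *the mechanism makes at most $2n/d^{k-1}$ swaps in expectation.*

TTC executes all of these cycles. For $k\le3$, the mechanism $\mathrm{TTCR}(d)$ shows that the bound is tight up to a constant factor. At $d=\lfloor\sqrt{n/C}\rfloor$, the bound is $O(\sqrt n)$ for pairs and $O(1)$ for three-way cycles. For four-way cycles, nobody trades with probability $1-O(n^{-1/2})$.

Trade can also collapse when preferences are independent of each other and of the network.

**Theorem 5.** *Fix $1<\lambda\le4/3$. Let each agent list each other agent's house independently with probability $\lambda/n$, and order his list uniformly at random. For every IR and SD-SP mechanism and all large $n$, there is a tree with at most $n$ agents on which the expected number of swaps is $\Omega(n)$ under TTC and $O(\sqrt n\log n)$ under the mechanism. The constants depend only on $\lambda$.*

## 7 Conclusion

For two-way and three-way benchmarks, the worst-case cost of invitation incentives is governed by the depth of the network, and random pools are optimal up to a constant factor. For longer benchmark cycles, lotteries over IR and SP mechanisms have no positive guarantee from depth three onward.

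Three questions remain open. The first is whether SD-SP mechanisms can avoid Theorem 2 at bounded depth. The second is what can be guaranteed for $k\ge4$ at depth two. The third is whether Theorem 5 extends to every fixed $\lambda>1$.

## Appendix

### A.1 Layered Markets and Proof of Theorem 1

A *layered market* has disjoint layers $L_0,\dots,L_{k-1}$, indexed modulo $k$. Each layer is a forest whose roots are invited by the organizer. The agents of $L_0$ are all roots without children. Some leaves carry labels, distinct within each layer, and every agent of $L_0$ is labeled. The lists are as follows.

- A labeled agent of $L_s$ lists only the house of the agent of $L_{s+1}$ with the same label, if there is one.
- An unlabeled agent of $L_s$ lists all houses of $L_{s+1}$ in order of names.

The suitors of an unlabeled agent of $L_s$ are unlabeled agents of $L_{s-1}$. Since $L_0$ has none, induction shows that no unlabeled agent lies on an exchange cycle. Hence there is one exchange cycle for each label that occurs in all layers, and there are no others.

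**Lemma 4.** *Fix an IR and SD-SP mechanism and a layered market in which label $j$ occurs only in $L_0$. For $1\le s<k$, let $P_s\subseteq L_s$ be a downward path of unlabeled agents.*

*For $b=(b_1,\dots,b_s)\in P_1\times\dots\times P_s$, form the layered market $\theta(b)$ by deleting the descendants of each $b_t$ and giving him label $j$. When $s=k-1$, let $\pi(b)$ be the probability that the cycle of label $j$ trades in $\theta(b)$. Then*

$$\sum_{b\in P_1\times\dots\times P_{k-1}}\pi(b)\le1 .$$

*Proof.* Let $b_0$ be the agent of $L_0$ with label $j$. For a sequence $b$ of length $s\ge0$, obtain $\theta^+(b)$ from $\theta(b)$ by letting $b_s$ list all houses of $L_{s+1}$ in order of names. Let $q(b)$ be the probability that $b_s$ trades in $\theta^+(b)$.

For $s=k-1$, SD-SP gives $q(b)\ge\pi(b)$. For the empty sequence, $q\le1$. It therefore suffices to prove, for $s<k-1$, that

$$q(b)\ge\sum_{v\in P_{s+1}}q(b,v).$$

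Obtain $\theta'$ from $\theta^+(b)$ by letting $b_s$ list only the houses of $P_{s+1}$, deepest first. Obtain $\theta'_v$ from $\theta'$ by letting $v$ invite nobody.

In each of $\theta'$, $\theta'_v$ and $\theta^+(b,v)$, the induction above still shows that no unlabeled agent of $L_1,\dots,L_s$ lies on an exchange cycle. So in these markets, $v$ trades if and only if $b_s$ receives $h_v$. It follows that

$$q(b)\ \ge\ \sum_v\Pr_{\theta'}[b_s\text{ receives }h_v]\ \ge\ \sum_v\Pr_{\theta'_v}[b_s\text{ receives }h_v]\ \ge\ \sum_v q(b,v).$$

The first inequality is SD-SP for $b_s$ in $\theta^+(b)$. The second holds because $v$ cannot raise his probability of trading by withholding invitations. For the third, $h_v$ is the first choice of $b_s$ in $\theta'_v$, since the deeper agents of $P_{s+1}$ are absent. Listing only $h_v$ turns that market into $\theta^+(b,v)$, and this cannot raise his probability of receiving $h_v$. ∎

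*Proof of Theorem 1.* Let $L_0$ be a single agent, and let every other layer be a path of $T$ unlabeled agents. If $b_s$ has depth $t_s$, then $\theta(b)$ has depth $\max_s t_s$. It has exactly one exchange cycle, of length $k$. The guarantee therefore gives $\pi(b)\ge g(\max_s t_s)$.

Exactly $d^{k-1}-(d-1)^{k-1}$ sequences have maximum depth $d$. Lemma 4 yields (1) as $T\to\infty$. Since $g$ is nonincreasing, the first $d$ terms give $d^{k-1}g(d)\le1$.

If the mechanism is deterministic and $g(2)>0$, take $T=2$. Then all $2^{k-1}$ values $\pi(b)$ equal one, contradicting Lemma 4. ∎

### A.2 Proof of Theorem 2

Fix a name $a$ and disjoint sets $X,Y,Z$, each of $m$ other names. For $(x,y,z)\in X\times Y\times Z$, consider the tree with $r_o=\{a\}$, $r_a=\{x,y\}$ and $r_y=\{z\}$. Each agent lists only the house of his successor on the cycle $(a,z,x,y)$. Fix a deterministic IR and SP mechanism, and call the triple *good* if this cycle trades.

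**Good cycles persist.** Enlarge this tree by adding branches below $y$ and below $a$. Give the new agents arbitrary preferences, and keep the four lists unchanged. A good cycle still trades. To see this, add the branches of $y$ first. By SP he still receives $h_a$, and IR then forces the whole cycle. Now add the branches of $a$ and repeat the argument for him.

**A forbidden configuration.** Suppose that

$$(x,y,z),\qquad(u,y,s),\qquad(x,y',z'),\qquad(u',y',s')$$

are all good, where different symbols denote different agents. Consider the tree with

$$r_o=\{a\},\quad r_a=\{x,u,u',y,y'\},\quad r_y=\{z,s\},\quad r_{y'}=\{z',s'\}.$$

Every agent other than $a$ and $x$ keeps the one-house list from his triples. Agent $x$ will list only houses among $h_y,h_{y'}$. Every exchange cycle then passes through $a$, so at most one cycle trades.

Start with the lists $h_{z'}\succ_a h_s\succ_a h_z$ and $h_y\succ_x h_{y'}$.

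*Step 1: $y$ trades.* Suppose that $y$ does not invite $s$ and that $x$ lists only $h_y$. By persistence, $a$ can obtain $h_z$ by listing it alone. By SP he therefore receives $h_z$ or $h_{z'}$, and in both cases $x$ receives $h_y$. By SP for $x$, he also receives $h_y$ with his two-house list. So $y$ trades when he does not invite $s$. By SP he also trades when he does.

*Step 2: $x$ receives $h_y$.* In the full tree, suppose that $a$ lists only $h_{z'}$. By persistence, $x$ can trade by listing only $h_{y'}$. So he trades with his two-house list, and hence $a$ receives $h_{z'}$. By SP, $a$ also receives $h_{z'}$ with his three-house list. Together with Step 1, this shows that the cycle $(a,z',x,y)$ trades.

*Step 3: let $x$ list only $h_y$.* By SP he still receives it, so $a$ receives $h_{z'}$ or $h_z$. By persistence, $a$ can obtain $h_s$, which he prefers to $h_z$. Hence he receives $h_{z'}$.

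*Step 4: let $a$ now list $h_{z'}\succ_a h_{s'}$.* By SP he still receives $h_{z'}$. So the cycle $(a,z',x,y)$ trades, and $y'$ keeps his house. If $y'$ does not invite $z'$, then $a$ lists only $h_{s'}$, and the good cycle $(a,s',u',y')$ trades. Thus $y'$ gains by withholding an invitation, contradicting SP.

**Counting.** Call $(x,y)$ *rich* if it belongs to at least four good triples. Suppose that more than $4m$ pairs are rich. They form a bipartite graph on $2m$ vertices. Repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three.

That subgraph contains a path $u,y,x,y',u'$ with $x\in X$. Richness lets us choose distinct $s,z,z',s'$ for its four edges, which produces the forbidden configuration.

Hence at most $4m$ pairs are rich, and at most $4m\cdot m+3m^2=7m^2$ of the $m^3$ triples are good. Averaging over any lottery of deterministic IR and SP mechanisms, some triple trades with probability at most $7/m$. Take $m>7/\varepsilon$. ∎

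### A.3 A Random Forest

The remaining proofs use a forest in which an agent who withholds his invitations looks like an ordinary leaf.

Given $\delta\in(0,1/4)$ and positive integers $K,d$, put

$$\Delta=\lceil1/\delta\rceil,\qquad B=\Big\lfloor \frac{K}{(1+\delta)d}\Big\rfloor .$$

Take $B$ complete $\Delta$-ary trees with levels $1,\dots,d$, and give their nodes fixed names. Declare each node above level $d$ *fertile*, independently with probability $1/\Delta$. Let $F$ consist of the nodes all of whose proper ancestors are fertile. Every non-leaf of $F$ has $\Delta$ children, so $F$ has at most $\delta|F|$ non-leaves.

To define a second forest, choose a node $w$ of level $d$ uniformly. The path from its root to $w$ is the *spine*. Let $F^*$ be $F$ conditioned on all proper ancestors of $w$ being fertile. For $v$ on the spine, obtain $F^*_v$ by deleting the descendants of $v$.

**Lemma 5.** *There is a constant $C_\delta$ such that, whenever $K\ge C_\delta d^2$:*

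1. *With probability at least $1-\delta$, we have $(1-3\delta)K\le|F|\le K$.*
2. *For every nonnegative function $\varphi$,*

$$\mathbb E\sum_{v\text{ a leaf of }F}\varphi(F,v)\ \le\ B\cdot\mathbb E\sum_{v\text{ on the spine}}\varphi(F^*_v,v).$$

*Proof.* In one tree of $F$, the size of level $t$ has mean $1$ and variance $(t-1)(\Delta-1)$. So $|F|$ has mean $Bd$ and variance at most $B\Delta d^3$. By Chebyshev's inequality, it differs from $Bd$ by more than $\delta Bd$ with probability at most $\Delta d/(\delta^2B)$. For large $C_\delta$, this probability is at most $\delta$ and $Bd\ge(1-2\delta)K$. Part 1 follows.

A node $v$ of level $t$ is a leaf of $F$ with probability at most $\Delta^{1-t}$. It lies on the spine with probability $\Delta^{1-t}/B$. The law of $F$ given the first event equals the law of $F^*_v$ given the second. Summing over $v$ proves part 2. ∎

### A.4 Proof of Theorem 4

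Put $\delta=\varepsilon/(4k)$ and $K=\lfloor n/k\rfloor$. Choose $C$ so large that $K\ge C_\delta d^2$ and $k\le\delta n$.

Let $L_0$ have $K$ agents, labeled $1,\dots,K$. Let the other layers be independent copies $F_1,\dots,F_{k-1}$ of $F$ on disjoint sets of names. Call the outcome *valid* if every forest has at most $K$ nodes. In that case, label all leaves of each forest by an independent uniform injection into $\{1,\dots,K\}$. This gives a layered market with at most $n$ agents and depth at most $d$. Let $S$ be the number of swaps, with $S=0$ for invalid outcomes.

**Bounding $\mathbb E S$.** For given forests and leaves $v_s\in F_s$, let $\varphi_j$ be the probability that the cycle of label $j$ trades, conditional on every $v_s$ having label $j$. Set $\varphi_j=0$ for invalid forests. Then

$$\mathbb E S=k\sum_{j=1}^K K^{1-k}\;\mathbb E\sum_{v_1,\dots,v_{k-1}}\varphi_j .\tag{2}$$

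Apply part 2 of Lemma 5 to each forest. The last expectation is at most $B^{k-1}$ times the expected sum of $\varphi_j$ over tuples of spine nodes, with each forest cut at its chosen node. We show that this sum is always at most one.

Fix the spines and their forests. Let $P_s$ be the set of spine nodes of layer $s$ whose cut forest has at most $K$ nodes. It is an initial segment of the spine. If some $P_s$ is empty, the sum is zero.

Otherwise, cut each forest at the last node of $P_s$. Label all its other leaves by an independent uniform injection into $\{1,\dots,K\}\setminus\{j\}$. Lemma 4 applies to the resulting market and gives $\sum_b\pi(b)\le1$. A restriction of a uniform injection is uniform, so the average of $\pi(b)$ over these labelings is exactly the term $\varphi_j$ for $b$. This proves the bound.

Equation (2) now gives

$$\mathbb E S\le kK(B/K)^{k-1}\le n/d^{k-1}.$$

**Choosing the market.** With probability at least $1-(k-1)\delta\ge1/2$, all forests satisfy part 1 of Lemma 5. Some market in this event therefore has at most $2n/d^{k-1}$ expected swaps.

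Each of its forests has at least $(1-\delta)(1-3\delta)K\ge(1-4\delta)K$ leaves. So at least $(1-4(k-1)\delta)K$ labels occur in every layer. Their cycles give first choices to at least

$$(1-4(k-1)\delta)(n-k)\ge(1-\varepsilon)n$$

agents. ∎

### A.5 Proof of Theorem 5

Put $p=\lambda/n$. Since $1<\lambda\le4/3$, we have $\lambda(1-e^{-\lambda})<1$. Choose $\delta>0$ so small that

$$\lambda(1-3\delta)>1\qquad\text{and}\qquad\rho:=\lambda(1-e^{-\lambda}+2\delta)<1 .$$

Take the forest $F$ with $K=n$ and $d=\lfloor\sqrt{n/C_\delta}\rfloor$, so that $B=O(\sqrt n)$. The organizer invites its roots. Call a leaf *lonely* if he has exactly one suitor.

**Few lonely leaves trade.** Let $W$ count the lonely leaves who trade, with $W=0$ if $|F|>n$. Take a leaf $v$ and another agent $a$. Let $a$ list only $h_v$, and draw all other lists at random. Let $\psi(F,v,a)$ be the probability that $v$ has no other suitor and trades.

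By SD-SP, no list gives $a$ a higher chance of receiving $h_v$ than listing it alone. Hence, for $|F|\le n$,

$$\mathbb E[W\mid F]\le p\sum_{v\text{ a leaf}}\ \sum_{a\ne v}\psi(F,v,a).$$

Fix a spine and its forest. Let $z$ be the last spine node with $|F^*_z|\le n$. If there is none, this outcome contributes nothing. For $a\in F^*_z$, let $P_a$ be the set of spine nodes $v$, down to $z$, with $a\in F^*_v\setminus\{v\}$. In $F^*_z$, let $a$ list the houses of $P_a$, deepest first, and draw the other lists at random.

Suppose that $v\in P_a$ has no suitor in $F^*_z$ except $a$. Then $v$ trades exactly when $a$ receives $h_v$. As in Lemma 4, apply SD-SP first to $v$ and then to $a$. The probability of this trade is at least its probability in $F^*_v$ when $a$ lists only $h_v$.

The event that nobody in $F^*_z\setminus F^*_v$ lists $h_v$ has probability at least $(1-p)^n$. It is independent of the lists of the agents in $F^*_v$. Since $a$ receives only one house,

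$$(1-p)^n\sum_{v\in P_a}\psi(F^*_v,v,a)\le1 .$$

Sum over the at most $n$ choices of $a$ and apply Lemma 5. This gives $\mathbb EW\le Bpn(1-p)^{-n}=O(\sqrt n)$. We may therefore fix a forest $F$ with $(1-3\delta)n\le|F|\le n$ and $\mathbb E[W\mid F]=O(\sqrt n)$.

**Few agents trade.** Call an agent *crowded* if he is not a leaf or has at least two suitors. Every trader is lonely or crowded. Let $\omega_i=1$ for non-leaves and $\omega_i=1-(1-p)^n$ for leaves. Then $p\sum_i\omega_i\le\rho$ for large $n$.

Consider a sequence $i_0,i_1,\dots,i_\ell$ with $i_1,\dots,i_\ell$ distinct. The probability that each agent lists the next agent's house and that $i_1,\dots,i_\ell$ are crowded is at most $\prod_{t=1}^{\ell}p\,\omega_{i_t}$. This is because the suitor sets of different agents are independent.

The expected number of such sequences is thus at most $n\rho^\ell$. Taking $i_0=i_\ell$ shows that the expected number of agents on wholly crowded exchange cycles is at most $\sum_\ell\rho^\ell=O(1)$.

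Let $L=\lceil2\log n/\log(1/\rho)\rceil$. With probability at least $1-1/n$, there is no such sequence with $\ell=L$. Each lonely trader is then followed on his cycle by fewer than $L$ consecutive crowded agents. The expected number of swaps is therefore at most

$$L\,\mathbb E[W\mid F]+O(1)=O(\sqrt n\log n).$$

**TTC makes $\Omega(n)$ swaps.** Fix $\mu<1-3\delta$ and $\eta>0$ with $\lambda(\mu-\eta)>1+\eta$. We claim that a fixed set of at least $\mu n$ agents contains no exchange cycle with probability at most $e^{-cn}$, for a constant $c>0$.

Run depth-first search on this set, testing one arc at a time from the top of the stack to an unvisited agent. Stop when $\lfloor\eta n\rfloor$ agents have been visited. The tests succeed independently with probability $p$, and at most $\eta n$ of them succeed. By Chernoff's bound, at most $(1+\eta)\eta n/p$ tests are made, except with probability $e^{-\Omega(n)}$.

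Every agent who has left the stack was tested against at least $(\mu-\eta)n$ agents. So at most $\eta n(1+\eta)/(\lambda(\mu-\eta))$ agents have left it, and the stack is a path on $\Omega(n)$ agents. None of its $\Omega(n^2)$ backward arcs has been tested, and any one of them closes a cycle. They are all absent with probability $e^{-\Omega(n)}$, which proves the claim.

Choose $\beta\in(0,\,1-3\delta-\mu)$ so small that there are at most $e^{cn/2}$ sets of at most $\beta n$ agents. By a union bound, with probability $1-o(1)$ the complement of every such set contains an exchange cycle. By Lemma 1, the agents who trade under TTC meet every exchange cycle. With probability $1-o(1)$, more than $\beta n$ agents therefore trade. ∎
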